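# A short proof of the near-parametric rate for validation tuning of convex penalized least squares

Claude

*Autonomous unpublished manuscript*

## 1 Validation Proof

### The problem

We observe $y_i=g^*(x_i)+\epsilon_i$ for $i=1,\dots,n$, where $g^*=g_{\theta^*}$ and $\theta^*\in\mathbb R^p$. The dimension $p$ may grow with $n$. The observations are split into a training set $T$ and a validation set $V$ of size $m$. The design and the split are fixed, or conditioned on.

Identify functions with their vectors of observed values. For a set $S$ of observations, write $(f,h)_S=|S|^{-1}\sum_{i\in S}f_ih_i$ and $\|h\|_S^2=(h,h)_S$. The norm over the whole sample is $\|\cdot\|_n$.

Given a penalty $P$ and a weight $w>0$, put

$$L(\theta)=\tfrac12\|y-g_\theta\|_T^2,\qquad R(\theta)=P(\theta)+\tfrac w2\|\theta\|_2^2 .$$

Let $\Lambda=[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$, with endpoints that may depend on the training data. The fits and the selected parameter are

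$$\hat\theta(\lambda)=\arg\min_\theta\,\{L(\theta)+\lambda R(\theta)\},\qquad \hat g_\lambda=g_{\hat\theta(\lambda)},\qquad \hat\lambda\in\arg\min_{\lambda\in\Lambda}\|y-\hat g_\lambda\|_V^2 .$$

Part (b) below is the main result of the note [1], with the convexity of $L$ that its proof relies on made explicit. Part (a) is a finite-sample strengthening.

**Theorem.** *Assume independent $\sigma$-sub-Gaussian errors, a differentiable $M$-Lipschitz model, and convex $L$ and $P$, as in (A1)–(A3) below.*

*(a) For $0<\alpha<1$, define*

$$A=\frac{nM^2}{w\lambda_{\min}},\qquad \rho=\inf_{\lambda\in\Lambda}\|y-\hat g_\lambda\|_T,$$

$$N=1+\Big\lfloor \frac{2mA(1+A)\rho}{\sigma}\Big\rfloor,\qquad \delta=\sigma\sqrt{\frac2m\log\frac{2(N+m)}{\alpha}} .$$

*With probability at least $1-\alpha$, every $\tilde\lambda\in\Lambda$ satisfies*

$$\|\hat g_{\hat\lambda}-g^*\|_V\le\|\hat g_{\tilde\lambda}-g^*\|_V+4\delta. \tag{1}$$

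*(b) Let $\sigma$ and $M$ be fixed, $w$ bounded above, and $1/\lambda_{\min}=O_P(n^{\tau})$ with $\tau\ge0$. Suppose the oracle choice $\tilde\lambda\in\Lambda$ has $\|\hat g_{\tilde\lambda}-g^*\|_n=O_P(n^{-r})$ for some $r\ge0$. Then, with $\kappa=2+\tau$,*

$$\|\hat g_{\hat\lambda}-\hat g_{\tilde\lambda}\|_V\le 2\|\hat g_{\tilde\lambda}-g^*\|_V+O_P(1)\left(\frac{1-\log w+\kappa\log n}{|V|}\right)^{1/2}. \tag{2}$$

*If $r\ge1/2$, the first term on the right can be omitted.*

### Assumptions

- **(A1)** The errors are independent, and $\mathbb E e^{s\epsilon_i}\le e^{\sigma^2s^2/2}$ for all real $s$, where $\sigma>0$.
- **(A2)** Each $g_\theta(x_i)$ is differentiable in $\theta$, and $\|g_\theta-g_{\theta'}\|_n\le M\|\theta-\theta'\|_2$.
- **(A3)** The functions $L,P:\mathbb R^p\to\mathbb R$ are convex.

Three hypotheses of [1] are not needed: smoothness of $P$, the bound on $\nabla P$, and the bound on $\lambda_{\max}$. The note does not specify the norm in its oracle assumption. We use $\|\cdot\|_n$, and Section 2.1 gives an alternative.

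The note assumes that $g_\theta$ is convex in $\theta$, and then treats the Hessian of the loss as positive semidefinite. That inference is valid for linear models but not in general, which is why (A3) is stated for $L$. For a fixed finite-dimensional model, convexity of $L$ can be dropped (Section 2.2). When $p$ grows, convexity of $g_\theta$ cannot replace it, because (2) then fails (Section 3).

### Proof

**Step 1: Compare two fits**

The function $F_\lambda=L/\lambda+R$ is $w$-strongly convex, with unique minimizer $\hat\theta(\lambda)$. Fix $\lambda,\mu\in\Lambda$ and put $\Delta=\hat\theta(\lambda)-\hat\theta(\mu)$. Consider one-sided slopes along the segment $\hat\theta(\mu)+s\Delta$, $0\le s\le1$.

The initial slope of $F_\mu$ is at least $0$. The initial slope of $F_\lambda$ is at most $-w\|\Delta\|_2^2$, since its slope rises by at least $w\|\Delta\|_2^2$ and is nonpositive on arrival. In the difference $F_\mu-F_\lambda=(1/\mu-1/\lambda)L$ the penalty cancels, so

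$$w\|\Delta\|_2^2\le\Big(\frac1\mu-\frac1\lambda\Big)\nabla L(\hat\theta(\mu))^\top\Delta\le\Big|\frac1\mu-\frac1\lambda\Big|\,\|y-\hat g_\mu\|_T\,\sqrt n\,M\|\Delta\|_2 .$$

The second inequality is the chain rule and Cauchy–Schwarz, since $g_\theta$ is $\sqrt n M$-Lipschitz in both $\|\cdot\|_T$ and $\|\cdot\|_V$. Writing $t_\lambda=\lambda_{\min}/\lambda\in(0,1]$, we obtain

$$\|\hat g_\lambda-\hat g_\mu\|_S\le A\,|t_\lambda-t_\mu|\,\|y-\hat g_\mu\|_T\qquad\text{for } S=T,V. \tag{3}$$

Use (3) twice. With $S=T$, the triangle inequality and an infimum over $\mu$ give $\|y-\hat g_\lambda\|_T\le(1+A)\rho$ for every $\lambda$. With $S=V$, it then gives

$$\|\hat g_\lambda-\hat g_\mu\|_V\le A(1+A)\rho\,|t_\lambda-t_\mu| .$$

Cutting $(0,1]$ into $N$ equal intervals therefore sorts the fits into at most $N$ groups, each of $\|\cdot\|_V$-diameter at most $\eta=\sigma/(2m)$.

**Step 2: Take one union bound**

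Condition on the training data, which fixes the vectors $u_\lambda=\hat g_\lambda-g^*$. Let $H$ consist of one $u_\lambda$ from each group, together with the $m$ coordinate vectors of $\mathbb R^V$. By (A1) and Chernoff's bound, each $h\in H$ satisfies

$$\Pr\big(|(\epsilon,h)_V|>\delta\|h\|_V\big)\le2e^{-m\delta^2/(2\sigma^2)}=\frac{\alpha}{N+m}.$$

So with probability at least $1-\alpha$, we have $|(\epsilon,h)_V|\le\delta\|h\|_V$ for all $h\in H$. Work on this event.

The coordinate vectors give $|\epsilon_i|\le\sqrt m\,\delta$ for $i\in V$, hence $\|\epsilon\|_V\le\sqrt m\,\delta$. For any $\lambda$, write $u_\lambda=h+(u_\lambda-h)$, where $h$ represents its group. Then

$$|(\epsilon,u_\lambda)_V|\le\delta(\|u_\lambda\|_V+\eta)+\sqrt m\,\delta\eta\le\delta\|u_\lambda\|_V+\delta^2, \tag{4}$$

because $2\sqrt m\,\eta=\sigma/\sqrt m\le\delta$.

**Step 3: Complete the square**

Let $\hat a=\|u_{\hat\lambda}\|_V$ and $a=\|u_{\tilde\lambda}\|_V$. Since $\hat\lambda$ minimizes $\|\epsilon-u_\lambda\|_V^2$,

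$$\hat a^2-2(\epsilon,u_{\hat\lambda})_V\le a^2-2(\epsilon,u_{\tilde\lambda})_V .$$

Applying (4) on both sides gives

$$(\hat a-\delta)^2\le(a+\delta)^2+4\delta^2\le(a+3\delta)^2 .$$

Thus $\hat a\le a+4\delta$, which is (1).

**Step 4: Read off the rate**

Under the hypotheses of (b),

$$\rho\le\|\epsilon\|_T+\sqrt n\,\|u_{\tilde\lambda}\|_n=O_P(\sqrt n),\qquad\text{so}\qquad N+m=O_P(w^{-2}n^{2\kappa}).$$

Hence $\delta^2=O_P(1)(1-\log w+\kappa\log n)/m$ for each fixed $\alpha$. With probability at least $1-\alpha$,

$$\|\hat g_{\hat\lambda}-\hat g_{\tilde\lambda}\|_V\le\hat a+a\le2a+4\delta .$$

As $\alpha$ is arbitrary, (2) follows. If $r\ge1/2$, then $a\le\sqrt{n/m}\,\|u_{\tilde\lambda}\|_n=O_P(m^{-1/2})$, which the second term of (2) absorbs. ∎

### Earlier work

The argument in [1] differentiates $\hat\theta(\lambda)$ implicitly, bounds an inverse Hessian, and controls $\|\hat\theta(\lambda)\|_2$ through an auxiliary ridge problem. It then evaluates an entropy integral and invokes the chaining bound of van de Geer [3, Corollary 8.3].

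The closest published treatment is by Feng and Simon [2]. They combine a Hessian-based Lipschitz lemma with a general entropy-based oracle inequality, and impose further conditions for nonsmooth penalties. Squaring (1) gives an excess error of at most $8a\delta+16\delta^2$, which has the form of their Theorem 1. The recent continuous-tuning bound of Shen, Lin and Wang [7, Theorem F.3] assumes a bounded loss and takes the Lipschitz property of the path as a hypothesis.

The proof above uses no derivative of the path, no Hessian, no bound on the parameter norm and no empirical process theorem. Its ingredients are standard:

- The first inequality in Step 1 is a case of the optimizer comparison in Wilson, Kasy and Mackey [4, Lemma 1].
- Union bounds for finite hold-out selection are classical [5, Chapter 7].
- A single net with normalized noise terms appears in Schmidt-Hieber's proof of [6, Lemma 4].
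- Step 3 starts from the usual basic inequality [3].

The further savings come from how these are combined. Inequality (3) bounds its own right-hand side, so no estimate involving the penalty is needed. The coordinate vectors let the same union bound handle the rounding error. Centering at $g^*$ gives leading constant one in (1), with no peeling or case analysis.

## 2 Lemmas

These are extensions. None is used in the proof above.

### 2.1 Bounding the training error without the oracle

To prove (2), we used the oracle assumption only to bound $\rho$. The growth conditions of [1] also do this, provided $\|\theta^*\|_2$ grows at most polynomially.

*Assume (A1)–(A3), with $P$ differentiable. In (b), replace the oracle assumption by polynomial bounds in probability on $\lambda_{\max}$, $\|\theta^*\|_2$, and $\|\nabla P(\hat\theta(\lambda))\|_2$ at some $\lambda\in\Lambda$. Then (2) holds for any $\tilde\lambda$, with $\kappa$ depending also on these exponents.*

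**Proof.** Put $\theta=\hat\theta(\lambda)$, $d=\theta-\theta^*$ and $v=\nabla P(\theta)+w\theta^*$. Stationarity gives $\nabla L(\theta)=-\lambda(v+wd)$. By convexity,

$$L(\theta^*)\ge L(\theta)+\lambda(v^\top d+w\|d\|_2^2)\ge L(\theta)-\frac{\lambda\|v\|_2^2}{4w}.$$

So $\rho^2\le\|\epsilon\|_T^2+\lambda_{\max}\|v\|_2^2/(2w)$. Hence $N+m=O_P(w^{-5/2}n^b)$ for a constant $b$, and we conclude as in Step 4. ∎

### 2.2 A nonconvex loss in fixed dimension

*Suppose $p,P,\theta^*$ and $w$ do not depend on $n$, and $P$ is convex and differentiable. Let $\hat\theta(\lambda)$ be global minimizers chosen from the training data, and suppose $\hat\lambda$ exists. Then (b) holds without convexity of $L$, with the $O_P(1)$ factor depending on $p$.*

**Proof.** Let $d=\|\hat\theta(\lambda)-\theta^*\|_2$. Strong convexity of $R$ and optimality of $\hat\theta(\lambda)$ give

$$\tfrac w2d^2-\|\nabla R(\theta^*)\|_2\,d\le R(\hat\theta(\lambda))-R(\theta^*)\le L(\theta^*)/\lambda_{\min}=O_P(n^\tau).$$

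All the minimizers therefore lie in a cube of side $O_P(n^{\tau/2})$. Cut it into $N=O_P(n^{p(3+\tau)/2})$ cubes of diameter at most $\eta/(\sqrt nM)$. These supply the groups for Steps 2 and 3, and $\log(N+m)=O_P(\log n)$. ∎

### 2.3 K-fold cross-validation

Let $\hat g_{k,\lambda}$ be trained without fold $D_k$. Let $\hat\lambda$ minimize $\sum_k\|y-\hat g_{k,\lambda}\|_{D_k}^2$ over a nonrandom $\Lambda$. Put $u_{k,\lambda}=\hat g_{k,\lambda}-g^*$ and $E(\lambda)=(\sum_k\|u_{k,\lambda}\|_{D_k}^2)^{1/2}$.

*Assume (A1)–(A3) for each split. Let $\delta_k$ be the value of $\delta$ for split $k$ at level $\alpha/K$, and let $\bar\delta=(\sum_k\delta_k^2)^{1/2}$. With probability at least $1-\alpha$,*

$$E(\hat\lambda)\le\inf_{\lambda\in\Lambda}E(\lambda)+4\bar\delta .$$

**Proof.** With that probability, (4) holds on all folds at once. Summing and applying Cauchy–Schwarz gives

$$\Big|\sum_k(\epsilon,u_{k,\lambda})_{D_k}\Big|\le\bar\delta E(\lambda)+\bar\delta^2\qquad\text{for all }\lambda.$$

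Step 3 now applies with $E(\lambda)$ in place of $\|u_\lambda\|_V$. ∎

### 2.4 Several penalty parameters

Split $\theta$ into $J$ blocks. Minimize $L(\theta)+\sum_j\lambda_jR_j(\theta_j)$, where $R_j=P_j+\frac w2\|\cdot\|_2^2$, and tune $\lambda$ over $[\lambda_{\min},\lambda_{\max}]^J$.

*Assume (A1) and (A2), with $L$ convex and each $P_j$ convex and differentiable. Then (a) holds with $A=nM^2\lambda_{\max}/(w\lambda_{\min}^2)$ and with $N^J$ replacing $N$ in the definition of $\delta$.*

Since $\log(N^J+m)\le J\log(N+m)$, this gives the factor $\sqrt J$ found in [1].

**Proof.** By stationarity for $\mu$, the gradient of the $\lambda$-criterion at $\hat\theta(\mu)$ has blocks $(1-\lambda_j/\mu_j)\nabla_jL(\hat\theta(\mu))$. That criterion is $w\lambda_{\min}$-strongly convex, so

$$w\lambda_{\min}\|\hat\theta(\lambda)-\hat\theta(\mu)\|_2\le\frac{\|\lambda-\mu\|_\infty}{\lambda_{\min}}\,\sqrt n\,M\,\|y-\hat g_\mu\|_T .$$

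This yields (3) with $t_\lambda=\lambda/\lambda_{\max}\in(0,1]^J$ and the maximum norm. Cut $(0,1]^J$ into $N^J$ equal cubes and continue as before. ∎

## 3 Examples

### Ridge regression and the lasso with a small ridge term

For $g_\theta=X\theta$, the loss is convex and (A2) holds with $M=\|X\|_{\rm op}/\sqrt n$. Ridge regression is the case $P=0$, $w=1$. The lasso with a ridge term is the case $P=\|\cdot\|_1$, $w>0$, and the knots of its path need no separate treatment.

In both cases, comparison with $\theta=0$ gives $\rho\le\|y\|_T$. Under (A1), the bound (1) therefore holds in any dimension.

### A convex model for which the rate fails

This example has smooth, convex, $2$-Lipschitz functions $g_\theta$ and oracle rate $n^{-1/2}$, yet (2) fails. Only the convexity of $L$ is missing.

Take $n=2m$, $p=m\ge2$, $P=0$, $w=1$, $\Lambda=[1/n,3/2]$ and $\theta^*=3e_1$. Let the errors be independent and uniform on $\{-10,10\}$.

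**The model.** Choose a smooth curve $v(s)$, $s>0$, on the unit sphere of $\mathbb R^m$. Require that it visits every point of $\{\pm m^{-1/2}\}^m$ for $s\in[1,2]$ and equals $e_1$ for $s\ge2$. Choose a smooth $\chi\ge0$ that is positive on $[1/2,4]$ and supported in $[1/4,5]$. With $s=\|\theta\|_2$, put

$$q(\theta)=\sqrt{1+s^2},\qquad\psi(\theta)=\chi(s)\,\|\theta-s\,v(s)\|_2^2,\qquad \psi(0)=0 .$$

The function $q$ is $1$-Lipschitz with positive definite Hessian, and $\psi$ is smooth with compact support. So $q-c\psi$ is convex and $2$-Lipschitz for small enough $c=c_n>0$. Let $g_\theta$ equal $q(\theta)-c\psi(\theta)$ at every training point, and $\sqrt m\,\theta_i$ at the $i$th validation point. Then (A2) holds with $M=2$.

**The path.** The training mean is $\bar y=\sqrt{10}+O_P(n^{-1/2})$. Up to a term free of $\theta$, the training criterion is

$$\tfrac12(\bar y-q+c\psi)^2+\tfrac\lambda2q^2\ \ge\ \tfrac12(\bar y-q)_+^2+\tfrac\lambda2q^2 .$$

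For $\bar y>0$, the right side is uniquely minimized over real $q$ at $q_\lambda=\bar y/(1+\lambda)$. At that value, equality holds exactly when $\psi=0$.

With probability tending to one, the radii $s_\lambda=(q_\lambda^2-1)^{1/2}$ fill an interval that contains $[1,2]$ and lies in $[1/2,4]$. On this event the unique minimizer is $\hat\theta(\lambda)=s_\lambda v(s_\lambda)$. In particular, $\tilde\lambda=1/n$ gives $\|\hat\theta(\tilde\lambda)-\theta^*\|_2=O_P(n^{-1/2})$, so the oracle assumption holds with $r=1/2$.

**The selected fit.** Let $\xi=(\epsilon_i/\sqrt m)_{i\in V}$. Then $\|\xi\|_2=10$ and $\|y-g_\theta\|_V=\|3e_1+\xi-\theta\|_2$. The path contains the point $s\xi/10$ for some $s\in[1,2]$, so

$$\|y-\hat g_{\hat\lambda}\|_V^2\le9+(10-s)^2+\frac{54}{\sqrt m}\le90+o(1).$$

On the other hand, $\|y-\hat g_{\tilde\lambda}\|_V=10+o_P(1)$. Since $10-\sqrt{90}>1/2$, the triangle inequality gives

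$$\Pr\big(\|\hat g_{\hat\lambda}-\hat g_{\tilde\lambda}\|_V\ge\tfrac12\big)\to1,$$

while the right side of (2) tends to zero in probability.
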